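\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathbb{I}}
\newtheorem{ass}{Assumption}
\newtheorem{tho}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Rank-Stratified Momentum Makes Stochastic AUPRC Maximization Independent of the Data Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study stochastic maximization of a smooth surrogate of average precision, the usual estimator of the area under the precision-recall curve (AUPRC). For $n$ examples of which $m$ are positive, the known complexities for finding an $\epsilon$-stationary point, such as $O(m/\epsilon^4)$ and $O(m/\epsilon^3)$, hide further powers of $n$. We prove bounds that depend on the data size only through the imbalance ratio $\rho=n/m$. For any bounded smooth surrogate, $O(\rho^2/\epsilon^4)$ iterations suffice. For the logistic surrogate, $O(1/\epsilon^3)$ iterations and $O(\rho/\epsilon^3)$ examples suffice. These are the endpoints of a family indexed by an exponent $\nu\in[0,1/2]$ that describes how the loss vanishes. For $\nu\neq1/3$ the iteration complexity is $O((\rho^\nu/\epsilon)^{\max\{3,\,2/(1-\nu)\}})$. We prove matching lower bounds, on large data sets, for algorithms that sample uniformly. The method splits the objective into levels that correspond to ranks, estimates each level without bias, and gives each level its own momentum parameter. The guarantees also hold with Adam-style step sizes.
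\end{abstract}

\section{INTRODUCTION}

AUPRC is a standard measure of a classifier when positive examples are rare. On a training set with $n$ examples and $m$ positives, it is estimated by the average precision
\[
\mathrm{AP}=\frac1m\sum_{i:\,y_i=1}\frac{\#\{\text{positives scored at least as high as }\x_i\}}{\#\{\text{examples scored at least as high as }\x_i\}}.
\]
Gradient methods replace each comparison in these counts by a smooth loss. The objective is then an average of ratios of sums, and its mini-batch gradients are biased.

Qi et al.~\cite{qi} gave the first stochastic method with a guarantee for this objective, with complexity $O(m/\epsilon^5)$. Wang, Yang, Zhang and Yang~\cite{moap} obtained $O(m/\epsilon^4)$ with their momentum method MOAP and its adaptive version ADAP. Later work reached $O(m/\epsilon^3)$ \cite{msvr,msvr2} and $O(1/\epsilon^{3.5})$ \cite{he}.

These analyses treat the ratio as a generic smooth function, so their constants depend on a uniform lower bound for the denominators. However, the denominator of the top-ranked positive can be of order $1$, although it is a sum of $n$ terms. The constants therefore grow with $n$. For example, substituting the constants of Lemma~1 of \cite{moap} into the proof of their Theorem~3 gives an iteration bound of order $m^4n^9/\epsilon^4$. This leaves a basic question: does AUPRC maximization become harder as the data set grows with fixed class proportions?

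We show that its cost stays bounded, and we determine the rate. The starting point is that the $r$-th ranked positive has a denominator of order at least $r$, so small denominators are rare. Our contributions are as follows, with $\rho=n/m$.
\begin{itemize}
\item We propose RAMP (rank-stratified momentum for average precision). Its iteration complexity is $O(\min\{\rho^2/\epsilon^4,\ \rho^{3/2}\sqrt m/\epsilon^3\})$ for every bounded smooth surrogate, and $O(1/\epsilon^3)$ for the logistic one. No dependence on $n$, $m$ or the dimension is hidden.
\item We identify the property of the loss that decides the exponent of $1/\epsilon$. If the loss vanishes like $t^{1/\nu}$, the exponent is $\max\{3,2/(1-\nu)\}$. It changes form at the cubic hinge, $\nu=1/3$.
\item We obtain the same rates with Adam, AMSGrad and AdaGrad step sizes.
\item We prove that, on large data sets, these iteration bounds are optimal in both $\rho$ and $\epsilon$ among uniformly sampling algorithms, up to a squared logarithm at $\nu=1/3$. For the logistic surrogate, the total of $O(\rho/\epsilon^3)$ examples is optimal as well.
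\end{itemize}
Table~\ref{tab} compares the results.

\begin{table}[t]
\centering
\caption{Complexity of finding an $\epsilon$-stationary point under Assumptions~\ref{a1} and~\ref{a2}. RAMP compares each sampled positive with $O(\rho)$ examples on average if $\nu<1/3$, and with $O(\rho\log(\rho/\epsilon))$ otherwise.}\label{tab}
\medskip
\small
\begin{tabular}{llc}
\toprule
Method & Sampled positives & Hidden powers of $n$\\
\midrule
SOAP \cite{qi} & $O(m/\epsilon^5)$ & Yes\\
MOAP, ADAP \cite{moap}; SOX \cite{sox} & $O(m/\epsilon^4)$ & Yes\\
MSVR-v2 \cite{msvr,msvr2} & $O(m/\epsilon^3)$ & Yes\\
E-BSpiderBoost \cite{he} & $O(1/\epsilon^{3.5})$ (all samples) & Yes\\
\midrule
RAMP, any smooth surrogate & $O(\rho^2/\epsilon^4)$ & No\\
RAMP, logistic surrogate & $O(1/\epsilon^3)$ & No\\
RAMP, exponent $\nu\ne1/3$ & $O\big((\rho^\nu/\epsilon)^{\max\{3,2/(1-\nu)\}}\big)$ & No\\
Lower bound (Theorem~\ref{t3}) & $\Omega\big((\rho^\nu/\epsilon)^{\max\{3,2/(1-\nu)\}}\big)$ & No\\
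\bottomrule
\end{tabular}
\end{table}

\section{RELATED WORK}

\paragraph{AUPRC/AP Optimization.} The logistic surrogate is used in Smooth-AP \cite{brown}, and the squared hinge in \cite{qi,moap}. The closest work is \cite{moap}, whose objective and convergence criterion we keep. Wen et al.~\cite{wen} construct an asymptotically unbiased estimator and study generalization.

\paragraph{Stochastic Compositional Optimization.} AP maximization is a finite-sum coupled compositional problem \cite{sox}. For this class, MSVR attains $O(m/\epsilon^3)$ by sampling and $O(m\sqrt n/\epsilon^2)$ with full passes over the data \cite{msvr,msvr2}. The latter bound is preferable to ours when $n$ is fixed and $\epsilon\to0$. Our interest is in large data sets. Multilevel Monte Carlo \cite{hu} and extrapolation \cite{he} remove the explicit factor $m$, but need uniform bounds on the derivatives of the outer function.

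\paragraph{Unbiased Estimation and Momentum.} RAMP uses several known tools. Multilevel and randomized multilevel estimators are due to \cite{giles,bg}. Estimating a reciprocal by a geometric series with random stopping is a standard Russian roulette device \cite{lyne}. Our series is the averaged outcome of rejection sampling, which was used for softmax gradients in \cite{asi}. It has the product form of the cascade model in ranking \cite{err}. Each level is tracked by the STORM recursion \cite{storm}. What we add is the control of the levels through ranks, and the resulting choice of one momentum parameter per level.

\paragraph{Lower Bounds.} Our hard instances follow the chain constructions of Carmon et al.~\cite{carmon}. As in Arjevani et al.~\cite{arjevani}, noise is placed only at the current end of the chain. Peng et al.~\cite{peng} proved the tight lower bound for finite sums with individually smooth components. Precisions are bounded, so we need bounded components, and we give a self-contained construction with this property.

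\section{MAIN RESULTS}

\textbf{Notation.} The training set is $\D=\D_+\cup\D_-=\{(\x_j,y_j)\}_{j=1}^n$, and the positives have indices $1,\dots,m$. The score function is $s_\w$, with $\w\in\R^d$. Norms are Euclidean or spectral. If $\nabla h$ is locally Lipschitz, we write
\[
\|\nabla^2h(\w)\|=\limsup_{\w'\to\w}\frac{\|\nabla h(\w')-\nabla h(\w)\|}{\|\w'-\w\|}.
\]
This is the norm of the Hessian when $h$ is $C^2$, and it obeys the usual product and mean value inequalities. The symbol $\lesssim$ hides absolute constants only.

\paragraph{Preliminaries.} Let $\ell_{ij}(\w)$ be a surrogate for $\I(s_\w(\x_j)\ge s_\w(\x_i))$. As in \cite{qi,moap}, we minimize
\begin{equation}\label{obj}
F(\w)=-\frac1m\sum_{i=1}^m\frac{\sum_{j=1}^n\I(y_j=1)\,\ell_{ij}(\w)}{\sum_{j=1}^n\ell_{ij}(\w)}.
\end{equation}

\begin{ass}\label{a1}
Each $\ell_{ij}$ is $L_\ell$-smooth on $\R^d$, and $0\le\ell_{ij}\le M$.
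\end{ass}
\begin{ass}\label{a2}
There is $C>0$ such that $\ell_{ij}(\w)\ge C$ whenever $i,j\le m$ and $s_\w(\x_j)\ge s_\w(\x_i)$.
\end{ass}

Assumption~\ref{a2} says that the surrogate is not small where the indicator equals one. Wang et al.\ state it only for $j=i$. The two forms are equivalent when the loss is a nondecreasing function of the score difference, as both of their examples are. Remark~\ref{r3} covers the case where only the weaker form holds.

The next condition defines the exponent $\nu$. We use the convention $0^0=1$.

\begin{ass}\label{a3}
For some $\nu\in[0,1/2]$ and $\Lambda>0$, and for all $i,j,\w$,
\[
\|\nabla^p\ell_{ij}(\w)\|\le M\Lambda^p\,(\ell_{ij}(\w)/M)^{1-p\nu},\qquad p=1,2.
\]
\end{ass}

\begin{Remark}\label{r1}
Assumption~\ref{a3} with $\nu=1/2$ is no restriction. A nonnegative $L_\ell$-smooth function satisfies $\|\nabla\ell\|^2\le2L_\ell\ell$, so Assumption~\ref{a1} implies it with $\Lambda^2=2L_\ell/M$. For smaller exponents, let the scores be $C_s$-Lipschitz and $L_s$-smooth, and put $t=s_\w(\x_j)-s_\w(\x_i)$. The logistic loss $1/(1+e^{-\gamma t})$ has $\nu=0$, $M=1$, $C=1/2$ and $\Lambda^2=4\gamma^2C_s^2+2\gamma L_s$, even for unbounded scores. For bounded scores, the hinge power $\max(0,t+\gamma)^{1/\nu}$ has exponent $\nu$.
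\end{Remark}

Throughout, we put
\[
\kappa=\lceil 2M\rho/C\rceil,\qquad G=\Lambda\kappa^\nu .
\]

\subsection{Rank-Stratified Momentum for AP Maximization: RAMP}

\paragraph{Levels.} Draw a positive $i$ uniformly and call it the \emph{anchor}. Draw \emph{partners} $j_1,j_2,\dots$ independently and uniformly from $\D$. Let
\[
a_r(\w)=\frac{\ell_{ij_r}(\w)}{2M}\in[0,\tfrac12],\qquad S_r(\w)=\prod_{s\le r}(1-a_s(\w)),\qquad S_0=1.
\]
If partner $r$ were accepted with probability $a_r$, the $i$-th ratio in \eqref{obj} would be the probability that the first accepted partner is positive. We split this probability by the time of acceptance. With $N_{-1}=0$ and $N_k=2^k\kappa$ for $k\ge0$, define
\begin{equation}\label{lev}
h_k(\w)=\sum_{r=N_{k-1}+1}^{N_k}\I(y_{j_r}=1)\,a_r(\w)S_{r-1}(\w),\qquad F_k(\w)=-\E[h_k(\w)].
\end{equation}
Then $F=\sum_{k\ge0}F_k$. Level $k$ is carried mainly by anchors in the top $2^{-k}$ fraction of the positives. Algorithm~\ref{probe} estimates $\nabla F_k$ without bias at two points. It stops early on most other anchors, and never computes a rank.

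\begin{algorithm}[t]
\caption{$\textsc{Probe}(k,\w,\w')$}\label{probe}
\begin{algorithmic}[1]
\STATE With probability $1-\pi_k$, return $(0,0)$
\STATE Draw an anchor $i$, and draw $U$ uniformly from $(0,1)$
\FOR{$r=1,\dots,N_k$}
\STATE Draw a partner $j_r$ and compute $S_r(\w)$, $S_r(\w')$
\STATE If $r\le N_{k-1}$ and $\max\{S_r(\w),S_r(\w')\}<U$, return $(0,0)$
\ENDFOR
\STATE $q=\max\{S_{N_{k-1}}(\w),S_{N_{k-1}}(\w')\}$
\STATE Return $-(\pi_kq)^{-1}\big(\nabla h_k(\w),\nabla h_k(\w')\big)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{RAMP}\label{ramp}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\w_1$, $\eta$, $\beta$, $B$, $L$, $T$
\STATE For $k=0,\dots,L$, let $\m_{k,1}$ be the average of the first outputs of $\lceil B/\beta\rceil$ calls of $\textsc{Probe}(k,\w_1,\w_1)$
\FOR{$t=1,\dots,T$}
\STATE $\m_t=\sum_{k=0}^L\m_{k,t}$
\STATE $\w_{t+1}=\w_t-\eta\m_t$
\FOR{$k=0,\dots,L$}
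\STATE Let $(\xi,\xi')$ be the average of $B$ calls of $\textsc{Probe}(k,\w_{t+1},\w_t)$
\STATE $\m_{k,t+1}=(1-\beta_k)(\m_{k,t}-\xi')+\xi$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Momentum.} Deeper levels change faster with $\w$, so their estimates must forget faster. RAMP (Algorithm~\ref{ramp}) keeps levels $0,\dots,L$ and uses
\begin{equation}\label{par}
\beta_k=2^{\nu k}\beta,\quad \mu_k=2^{1-k}e^{-2^k/(12m)},\quad W=\Big(\sum_{k=0}^L\sqrt{2^{3\nu k}\mu_k}\Big)^2,\quad \pi_k=\sqrt{2^{3\nu k}\mu_k/W}.
\end{equation}
All calls of \textsc{Probe} use independent randomness. Since $\sum_k\pi_k=1$, an iteration draws $B$ anchors in expectation. The method stores $L+1$ momentum vectors and no per-example state.

\begin{tho}\label{t1}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. Let $X=G/\epsilon\ge1$ and $1\le B\le X$, and define
\[
\Psi=\begin{cases}
X^3,&\nu<1/3,\\
X^3\log^2(2X),&\nu=1/3,\\
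\min\{X^{2/(1-\nu)},\ m^{3\nu-1}X^3\},&\nu>1/3.
\end{cases}
\]
With $L=O(\log(2X))$, $\beta=\Theta(B/(WX^2))$, $\eta=\Theta(B/(WXG^2))$ and $T=O(\Psi/B)$, chosen as in Appendix~\ref{appB}, Algorithm~\ref{ramp} satisfies
\[
\E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\w_t)\|^2\Big]\le\epsilon^2 .
\]
In expectation it draws $O(\Psi)$ anchors in total. The expected number of partners is $O(\kappa\Psi)$ if $\nu<1/3$, and $O(\kappa\Psi\log(2X))$ otherwise. Each pair drawn is evaluated at no more than two points. The hidden constants depend only on $\nu$.
\end{tho}

\begin{Remark}
By Remark~\ref{r1}, Assumptions~\ref{a1} and~\ref{a2} alone give
\[
T=O\Big(\frac{L_\ell^2\rho^2}{C^2B\epsilon^4}\Big)
\]
with an absolute constant. The threshold $1/3$ has a simple origin. Level $k$ has standard deviation $O(G2^{(\nu-1/2)k})$ and mean-square smoothness $O(G^22^{(2\nu-1/2)k})$. The cost of tracking it is proportional to their product, which grows with $k$ exactly when $\nu>1/3$.
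\end{Remark}

\begin{Remark}\label{r3}
Assumption~\ref{a2} can be replaced by a bound $\frac1n\sum_j\ell_{ij}\ge2M/\kappa$ for all $i$ and $\w$, where $\kappa$ is now any integer for which this holds. Theorem~\ref{t1} then holds with $m$ replaced by $1$ in $\mu_k$ and $\Psi$ (see Lemma~\ref{surv}). For $\nu=1/2$ this gives $\Psi=X^3$. In particular, exactly the assumptions of \cite{moap} allow $\kappa=\lceil2Mn/C\rceil$ and give $T=O((L_\ell n/C)^{3/2}/(B\epsilon^3))$.
\end{Remark}

\subsection{Adaptive Step Sizes for AP Maximization: Ada-RAMP}

Let $\bar\m_t$ be $\m_t$ with its coordinates clipped to $[-G,G]$. Starting from $\bv_0=0$, form $\bv_t$ from the coordinatewise squares $\bar\m_1^2,\dots,\bar\m_t^2$. One may use an exponential moving average (Adam), its running maximum (AMSGrad), or the plain average (AdaGrad, in the form used in \cite{moap}). For $\delta>0$, Ada-RAMP replaces Step~5 of Algorithm~\ref{ramp} by
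\[
\w_{t+1}=\w_t-\frac{\eta\delta}{\sqrt{\bv_t}+\delta}\,\m_t .
\]
As in \cite{guo,moap}, the analysis uses only that the scaling factors are bounded above and below.

\begin{tho}\label{t2}
Let $\theta=1+G/\delta$. Under the hypotheses of Theorem~\ref{t1}, its conclusions hold for Ada-RAMP, with $\beta$ divided by $\theta$, $\eta$ divided by $\sqrt\theta$, and $\Psi$ multiplied by $\theta^{3/2}$. In particular, the rates are unchanged for $\delta=\Theta(G)$.
\end{tho}

\subsection{Lower Bounds for AP Maximization}

A \emph{sampling algorithm} works in rounds. In each round it receives an independent uniform anchor $i$ and chooses at most two points. At each point it sees $\ell_{ij}$ and $\nabla\ell_{ij}$ for \emph{all} $j$. Its memory, computation, randomization and stopping rule are unrestricted. This model covers RAMP and the iterations of SOAP, MOAP, ADAP, SOX and MSVR-v2 with independently drawn anchors. The dimension $d$ is unrestricted in both theorems below.

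\begin{tho}\label{t3}
There are absolute constants $c,X_0>0$ with the following property. Let $\nu\in[0,1/2]$, $\rho\ge2$, $X=\rho^\nu/\epsilon\ge X_0$ and $m\ge X^2$. Suppose a sampling algorithm returns $\hat\w$ with $\E\|\nabla F(\hat\w)\|\le\epsilon$ on every instance of this size that satisfies Assumptions~\ref{a1}--\ref{a3} with $C=M=L_\ell=\Lambda=1$. Then, on some such instance, its expected number of anchors is at least
\[
c\,X^{\max\{3,\ 2/(1-\nu)\}}.
\]
\end{tho}

\begin{Remark}
This matches Theorem~\ref{t1} for every $\nu\ne1/3$. For the full class of smooth surrogates, no sampling algorithm has a bound $\mathrm{poly}(\rho)/\epsilon^3$. A rate of $1/\epsilon^3$ for that class must carry a factor that grows with the data size.
\end{Remark}

For the logistic surrogate we can also count all examples. Here the algorithm chooses one of $\D$, $\D_+$, $\D_-$ in each round and receives an independent uniform example from it. It may evaluate the score of this example, with its gradient, at two points.

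\begin{tho}\label{t4}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\rho\ge2$, $\epsilon\le\epsilon_0$ and $m\ge\epsilon^{-2}$. Consider the logistic surrogate with $\gamma=1$ and $1$-Lipschitz, $1$-smooth scores. Any algorithm of this kind that guarantees $\E\|\nabla F(\hat\w)\|\le\epsilon$ draws at least $c\rho/\epsilon^3$ examples in expectation on some instance. Together with Theorem~\ref{t1}, the sample complexity is therefore $\Theta(\rho/\epsilon^3)$.
\end{tho}

\section{CONCLUSION AND FUTURE WORK}

The cost of stochastic AUPRC maximization can be bounded in terms of the imbalance ratio, the accuracy and the regularity of the surrogate, whatever the size of the data set. RAMP attains the optimal iteration complexity among sampling algorithms, up to a squared logarithm at $\nu=1/3$.

Several questions remain. The hard losses of Theorem~\ref{t3} satisfy our assumptions but are not hinge powers, so the squared hinge itself may admit an exponent below $4$. The lower bounds do not cover algorithms that revisit selected examples. For $\nu>0$, we have not shown that the number of partners is optimal. Finally, this paper is theoretical, and RAMP has not been tested in experiments.

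\appendix

\section{NOTATION AND BASIC LEMMAS}

Let $G_k=\Lambda N_k^\nu=2^{\nu k}G$ and $\bar a_i(\w)=\frac1{2Mn}\sum_j\ell_{ij}(\w)$. The first lemma is where ranks enter.

\begin{lemma}\label{surv}
For every $\w$ and $N\ge1$,
\[
\E[S_N(\w)^{1/3}]\le\frac{3\kappa}{N}e^{-N/(6\kappa m)}.
\]
Consequently $\E[S_{N_{k-1}}(\w)^{1/3}]\le3\mu_k$ for all $k\ge0$. Under the hypothesis of Remark~\ref{r3}, the same holds with $m$ replaced by $1$.
\end{lemma}
\begin{proof}
The partners are independent and $(1-a)^{1/3}\le1-a/3$, so $\E[S_N^{1/3}\mid i]\le e^{-N\bar a_i/3}$. Sort the positives by decreasing score at $\w$. By Assumption~\ref{a2}, the $r$-th one has $\bar a_i\ge Cr/(2Mn)\ge r/(\kappa m)$. With $z=N/(3\kappa m)$,
\[
\E[S_N^{1/3}]\le\frac1m\sum_{r\ge1}e^{-zr}=\frac1{m(e^z-1)}\le\frac{e^{-z/2}}{mz}.
\]
For $k\ge1$, substitute $N=2^{k-1}\kappa$. For $k=0$, use $S_0=1\le\mu_0$. Under the hypothesis of Remark~\ref{r3}, every $\bar a_i\ge1/\kappa$, so $\E[S_N^{1/3}]\le e^{-z}\le1/(e^z-1)$ with $z=N/(3\kappa)$.
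\end{proof}

The second lemma holds for every realization of the anchor and the partners.

\begin{lemma}\label{det}
Fix $k$, and let $S=S_{N_{k-1}}$ and $q=\max\{S(\w),S(\w')\}$. Then
\begin{align}
\|\nabla^ph_k(\w)\|&\lesssim G_k^p\,S(\w)^{3/4},\qquad p=1,2,\label{d1}\\
\|\nabla h_k(\w)-\nabla h_k(\w')\|&\lesssim G_k^2\,q^{2/3}\|\w-\w'\|.\label{d2}
\end{align}
\end{lemma}
\begin{proof}
Put $b_r=a_r+1/N_k$. Assumption~\ref{a3} gives
\[
\|\nabla^pa_r\|\le\Lambda^pa_r^{1-p\nu}\le\Lambda^pb_r^{1-p\nu}\le G_k^pb_r .
\]
Put $Z_r=1-\log S_r\ge1$. For $r\le N_k$ we have $\sum_{s\le r}b_s\le1+\sum_{s\le r}a_s\le Z_r$. Since $1-a_s\ge1/2$, the product rule yields
\begin{equation}\label{dS}
\|\nabla S_r\|\le2G_kZ_rS_r,\qquad \|\nabla^2S_r\|\le G_k^2(2Z_r+4Z_r^2)S_r .
\end{equation}
Also $Z_r^2S_r^{1/4}=Z_r^2e^{(1-Z_r)/4}\le12$. Hence, for $p=1,2$,
\[
\|\nabla^p(a_rS_{r-1})\|\le11\,G_k^pb_rZ_{r-1}^2S_{r-1}\le132\,G_k^pb_rS_{r-1}^{3/4}.
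\]
By concavity, $\frac34a_rS_{r-1}^{3/4}\le S_{r-1}^{3/4}-S_r^{3/4}$. Summing over $N_{k-1}<r\le N_k$ gives $\sum_rb_rS_{r-1}^{3/4}\le(\frac43+1)S^{3/4}$. This proves \eqref{d1}.

If $G_k\|\w-\w'\|\ge1/20$, then \eqref{d2} follows from \eqref{d1} with $p=1$ and the triangle inequality. Otherwise, let $Z=Z_{N_{k-1}}$. By \eqref{dS}, $\|\nabla\log Z\|\le2G_k$. So every $\bv$ on the segment $[\w,\w']$ has $Z(\bv)\ge e^{-0.1}Z(\w)\ge0.9Z(\w)$. Thus $S(\bv)\le e^{0.1}S(\w)^{0.9}$ and $S(\bv)^{3/4}\le2q^{2/3}$. Apply \eqref{d1} with $p=2$ along the segment.
\end{proof}

\begin{lemma}\label{est}
There is an absolute constant $c_1\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] $\|\nabla^pF_k\|\le c_1G_k^p\mu_k$ for $p=1,2$, and $\nabla F=\sum_{k\ge0}\nabla F_k$.
\item[(ii)] The output $(\xi,\xi')$ of $\textsc{Probe}(k,\w,\w')$ has mean $(\nabla F_k(\w),\nabla F_k(\w'))$, and
\[
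\E\|\xi\|^2\le\frac{c_1G_k^2\mu_k}{\pi_k},\qquad \E\|\xi-\xi'\|^2\le\frac{c_1G_k^4\mu_k}{\pi_k}\|\w-\w'\|^2 .
\]
\item[(iii)] This call draws at most $c_1\pi_k\kappa(k+1)$ partners in expectation.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The derivative bounds follow from \eqref{d1}, $S^{3/4}\le S^{1/3}$ and Lemma~\ref{surv}. Let $\bar a_i^+=\frac1{2Mn}\sum_{j\le m}\ell_{ij}$. Given $i$, the $r$-th summand in \eqref{lev} has mean $\bar a_i^+(1-\bar a_i)^{r-1}$. These means sum to $\bar a_i^+/\bar a_i$, so $F=\sum_kF_k$. The series of gradients converges uniformly, so we may differentiate term by term.

(ii) Think of all $N_k$ partners as drawn in advance. The sequence $\max\{S_r(\w),S_r(\w')\}$ is positive and nonincreasing. Hence, given the anchor and the partners, the call reaches Step~8 with probability $\pi_kq$. This proves unbiasedness, and gives
\[
\E\|\xi\|^2=\frac1{\pi_k}\E\frac{\|\nabla h_k(\w)\|^2}{q},\qquad
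\E\|\xi-\xi'\|^2=\frac1{\pi_k}\E\frac{\|\nabla h_k(\w)-\nabla h_k(\w')\|^2}{q}.
\]
Now use Lemma~\ref{det} and $\E[q^{1/2}]\le\E[q^{1/3}]\le6\mu_k$.

(iii) The case $k=0$ is immediate. Let $k\ge1$ and $1\le r<N_k$, and put $r'=\min\{r,N_{k-1}\}\ge r/2$. Partner $r+1$ is drawn with probability
\[
\pi_k\,\E\max\{S_{r'}(\w),S_{r'}(\w')\}\le\pi_k\min\{1,12\kappa/r\},
\]
by Lemma~\ref{surv}. Sum over $r<2^k\kappa$.
\end{proof}

\section{PROOF OF THEOREMS \ref{t1} AND \ref{t2}}\label{appB}

Both methods take steps $\mathbf d_t=\w_{t+1}-\w_t=-\eta D_t\m_t$. The matrix $D_t$ is diagonal, is determined by the past, and has diagonal entries in $[1/\theta,1]$. For RAMP, $\theta=1$.

The change of variable $\w\mapsto G\w$ replaces $(G,\epsilon,\eta)$ by $(1,\epsilon/G,\eta G^2)$. We may therefore assume $G=1$, so that $\epsilon=1/X$, $B\epsilon\le1$ and $\beta_k=\beta G_k$. Let $L$ be the least integer with $2^{(1-\nu)L}\ge10c_1/\epsilon$, and set
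\begin{equation}\label{choice}
\beta=\frac{B\epsilon^2}{16\theta c_1W},\qquad \eta=\frac{B\epsilon}{8\sqrt\theta\,c_1W},\qquad T=\Big\lceil\frac{24\theta}{\eta\epsilon^2}\Big\rceil .
\end{equation}
Since $G_L\le2^{(1-\nu)L}\le20c_1/\epsilon$ and $W\ge\mu_0>5/4$, every $\beta_k$ lies in $(0,1)$. By \eqref{par},
\begin{equation}\label{Wid}
\sum_{k=0}^L\frac{G_k^3\mu_k}{\pi_k}=W .
\end{equation}

\paragraph{Truncation.} Let $\tilde F=\sum_{k\le L}F_k$. It takes values in $[-1,0]$, because $\sum_ra_rS_{r-1}\le1$. By Lemma~\ref{est}(i) and \eqref{Wid}, it is $c_1W$-smooth. Moreover,
\begin{equation}\label{tail}
\|\nabla F-\nabla\tilde F\|\le2c_1\sum_{k>L}2^{-(1-\nu)k}\le5c_12^{-(1-\nu)L}\le\epsilon/2 .
\end{equation}

\paragraph{Tracking error.} Let $\Delta_{k,t}=\m_{k,t}-\nabla F_k(\w_t)$ and $\Delta_t=\sum_k\Delta_{k,t}=\m_t-\nabla\tilde F(\w_t)$. The update rule gives
\[
\Delta_{k,t+1}=(1-\beta_k)\Delta_{k,t}+\mathbf n_{k,t},
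\]
where $\mathbf n_{k,t}$ is $\beta_k\xi+(1-\beta_k)(\xi-\xi')$ minus its conditional mean. Given the past, these noise terms are centered and independent across $k$. The same holds for the initial errors. By induction, $\E\langle\Delta_{k,t},\Delta_{k',t}\rangle=0$ for $k\ne k'$, so $\E\|\Delta_t\|^2=\sum_k\E\|\Delta_{k,t}\|^2$.

Lemma~\ref{est}(ii) gives $\E\|\Delta_{k,1}\|^2\le c_1\beta G_k^2\mu_k/(\pi_kB)$ and
\[
\E\|\Delta_{k,t+1}\|^2\le(1-\beta_k)\E\|\Delta_{k,t}\|^2+\frac{2c_1G_k^4\mu_k}{\pi_kB}\big(\beta^2+\E\|\mathbf d_t\|^2\big).
\]
Sum over $t$, divide by $\beta_k=\beta G_k$, and sum over $k$. Using $G_k\ge1$ and \eqref{Wid},
\begin{equation}\label{track}
\sum_{t=1}^T\E\|\Delta_t\|^2\le\frac{2c_1W}{B}\Big(1+\beta T+\frac1\beta\sum_{t=1}^T\E\|\mathbf d_t\|^2\Big).
\end{equation}

\paragraph{Descent.} Write $\|\bv\|_t^2=\bv^\top D_t\bv$. Then $\|\mathbf d_t\|^2\le\eta^2\|\m_t\|_t^2$, and
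\[
\langle\nabla\tilde F(\w_t),\mathbf d_t\rangle=\frac\eta2\big(\|\Delta_t\|_t^2-\|\nabla\tilde F(\w_t)\|_t^2-\|\m_t\|_t^2\big).
\]
Since $\eta c_1W\le1/2$, smoothness yields
\[
\tilde F(\w_{t+1})\le\tilde F(\w_t)+\frac\eta2\|\Delta_t\|^2-\frac\eta{2\theta}\|\nabla\tilde F(\w_t)\|^2-\frac1{4\eta}\|\mathbf d_t\|^2 .
\]
Sum over $t$ and insert \eqref{track}. By \eqref{choice}, $\eta c_1W/(B\beta)=1/(4\eta)$, so the terms in $\|\mathbf d_t\|^2$ cancel. What remains is
\[
\frac1T\sum_{t=1}^T\E\|\nabla\tilde F(\w_t)\|^2\le\frac{3\theta}{\eta T}+\frac{2\theta c_1W\beta}{B}\le\frac{\epsilon^2}4 .
\]
Together with \eqref{tail}, this gives $\frac1T\sum_t\E\|\nabla F(\w_t)\|^2\le\epsilon^2$.

\paragraph{Cost.} The expected number of anchors is $\lceil B/\beta\rceil+BT\lesssim\theta^{3/2}WX^3$. We have
\[
\sqrt W=\sqrt2\sum_{k=0}^L2^{(3\nu-1)k/2}e^{-2^k/(24m)},\qquad 2^L\lesssim X^{1/(1-\nu)}.
\]
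Thus $W=O(1)$ if $\nu<1/3$, $W=O(\log^2(2X))$ if $\nu=1/3$, and $W=O(\min\{2^L,m\}^{3\nu-1})$ if $\nu>1/3$. Since $3+\frac{3\nu-1}{1-\nu}=\frac2{1-\nu}$, we get $WX^3=O(\Psi)$ in each case.

By Lemma~\ref{est}(iii), the expected number of partners is at most $c_1\kappa\sum_k\pi_k(k+1)$ times that of anchors. This sum is at most $L+1$. It is $O(1)$ when $\nu<1/3$, because $\pi_k\lesssim2^{(3\nu-1)k/2}$. \qed

\section{A BOUNDED HARD CHAIN}

In the remaining appendices, $T$ is the length of a chain and $k$ indexes its components.

\begin{lemma}\label{chain}
There is an absolute constant $c_2$ such that, for all integers $K,T,Q\ge1$, there are a dimension $d$ and random $C^2$ functions $H,R_1,\dots,R_K$ on $\R^d$ with the following properties. Write $\bar R=\frac1K\sum_kR_k$.
\begin{enumerate}
\item[(a)] $|H|\le c_2T/\sqrt K$, $|R_k|\le c_2$, $\|\nabla^2H\|\le c_2$ and $\|\nabla^2R_k\|\le c_2$.
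\item[(b)] A \emph{free} query at $\w$ returns the value and gradient of $H-\bar R$. A \emph{paid} query $(k,\w)$ also returns those of $R_k$. For any randomized algorithm with at most $Q$ queries, the probability that it makes fewer than $KT/20$ paid queries and returns $\hat\w$ with $\|\nabla H(\hat\w)\|<1/(6\sqrt K)$ is at most $1/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct functions that satisfy (b) and
\begin{equation}\label{unsc}
|H|\lesssim T,\quad\|\nabla^2H\|\lesssim1/K,\quad|R_k|\lesssim\sqrt K,\quad\|\nabla^2R_k\|\lesssim1/\sqrt K .
\end{equation}
Replacing each function $f$ by $f(\sqrt K\,\cdot)/\sqrt K$ then gives (a) and preserves (b).

\emph{Construction.} Split $\w$ into blocks $\w_{tk}\in\R^{d_0}$, for $t\le T$ and $k\le K$. Draw independent uniform phase vectors $\phi_{tk}\in[0,2\pi)^{d_0}$. Put $A=2560\sqrt K$ and $\varphi_{tks}=\sqrt{d_0}\,w_{tks}/A-\phi_{tks}$, and define
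\[
u_{tk}=\frac A{d_0}\sum_{s=1}^{d_0}\cos\varphi_{tks},\qquad z_{tk}=\frac1{d_0}\sum_{s=1}^{d_0}\cos2\varphi_{tks}.
\]
Differentiating, and dropping the indices,
\begin{equation}\label{uz}
\|\nabla u\|^2=\frac{1-z}2\le1,\quad\|\nabla^2u\|\le\frac1A,\quad\|\nabla z\|\le\frac2A,\quad\|\nabla^2z\|\le\frac4{A^2}.
\end{equation}
Let $\zeta(x)=6x^5-15x^4+10x^3$ on $[0,1]$, with $\zeta=0$ to the left and $\zeta=1$ to the right. It is $C^2$, and $0\le\zeta'\le2$. Let $\psi(u)=\mathrm{sign}(u)\,\zeta(2|u|-1)$. Fix an odd nondecreasing $C^2$ function $\sigma$ that is the identity on $[-1,1]$, is constant on $[3,\infty)$, and has $|\sigma|\le2$. Set $\Gamma_0=1$ and
\begin{gather*}
P_t=\frac{10}K\sum_k\big[|\psi(u_{tk})|+\zeta(4z_{tk}-1)\big],\qquad\Gamma_t=\zeta(P_t-4),\qquad\chi_t=\Gamma_{t-1}\prod_{s=t}^T\zeta(2-P_s),\\
H=\frac1K\sum_{t,k}\big[\Gamma_{t-1}\sigma(u_{tk})+40\,\psi(u_{tk})\big],\qquad R_k=\sum_t\chi_tu_{tk}.
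\end{gather*}

\emph{Regularity.} Consider an average of $K$ functions of separate blocks, each with gradient and Hessian $O(1)$. It has gradient $O(K^{-1/2})$ and Hessian $O(1/K)$. These bounds hold for $P_t$, hence for $\Gamma_t$ and $\zeta(2-P_t)$. They also hold for the averages over $k$ of $\sigma(u_{tk})$ and $\psi(u_{tk})$. The Hessian of $H$ is block tridiagonal in $t$, so $\|\nabla^2H\|\lesssim1/K$. Clearly $|H|\le42T$.

Each $\chi_t$ is a product of functions $f_s\in[0,1]$ of disjoint groups of variables, with $\|\nabla^2f_s\|\le\lambda\lesssim1/K$. The block diagonal part of its Hessian has norm at most $\lambda$. Since $1-f_s\ge0$, we have $\|\nabla f_s\|^2\le2\lambda(1-f_s)$. So the rest of the Hessian has squared Frobenius norm at most
\[
4\lambda^2\sum_{s\ne s'}(1-f_s)(1-f_{s'})\prod_{r\ne s,s'}f_r\le8\lambda^2 .
\]
Indeed, the sum is twice the probability of exactly two failures in independent trials with success probabilities $f_s$. Thus $\|\nabla^2\chi_t\|\le4\lambda$, and $\|\nabla\chi_t\|^2\le8\lambda$ because $\chi_t\in[0,1]$.

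At most one $\chi_t$ is nonzero at any point: for $t<t'$, $\chi_t\ne0$ requires $P_{t'-1}<2$, while $\chi_{t'}\ne0$ requires $P_{t'-1}>4$. Where $\chi_t$ vanishes, so do its first two derivatives, since the same is true of $\zeta$. Hence $|R_k|\le A$ and $\|\nabla^2R_k\|\lesssim A/K+K^{-1/2}+1/A$. This proves \eqref{unsc}.

\emph{The gradient is large when $P_T<5$.} Let $t$ be the first index with $P_t<5$, so that $\Gamma_{t-1}=1$. For more than $K/2$ indices $k$, the bracket in $P_t$ is below $1$. These indices have $|u_{tk}|<1$ and $z_{tk}<1/2$, so $\|\nabla u_{tk}\|\ge1/2$ by \eqref{uz}.

View $H$ as a function of the variables $u$ and $z$. It depends on $P_t$ only through $\Gamma_t$, with derivative at most $4$ in absolute value. For the indices above,
\[
\frac{\partial H}{\partial u_{tk}}\ge\frac{1+40\psi'(u_{tk})}K-\frac{40\psi'(u_{tk})}K=\frac1K,\qquad\Big|\frac{\partial H}{\partial z_{tk}}\Big|\le\frac{320}K .
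\]
The gradient of $H$ in block $(t,k)$ therefore has norm at least $\frac1K(\frac12-\frac{640}A)\ge\frac1{4K}$. Summing squares gives $\|\nabla H\|\ge1/(6\sqrt K)$.

\emph{Hiding.} We maintain a set of revealed phase vectors, initially empty, and a stage $\tau$, initially $1$. A paid query $(k,\w)$ reveals $\phi_{\tau k}$. After $\lceil K/20\rceil$ paid queries have been answered in stage $\tau$, we reveal all $\phi_{\tau k}$ and increase $\tau$ by one. We stop the run once the number of paid queries reaches $KT/20$. Until then, whenever a point is chosen, $\tau\le T$ and fewer than $K/20$ vectors of stage $\tau$ are revealed.

Call a chosen point \emph{typical} if $|u_{tk}|<1/2$ and $z_{tk}<1/4$ for all $(t,k)$ unrevealed at that time. Near a typical point, $P_t<1$ for all $t\ge\tau$. So $\Gamma_t=0$ for $t\ge\tau$, $\chi_t=0$ for $t>\tau$, and
\[
\chi_t=\Gamma_{t-1}\prod_{s=t}^{\tau-1}\zeta(2-P_s)\qquad(t\le\tau).
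\]
In particular $\chi_\tau=\Gamma_{\tau-1}$. An unrevealed block of stage $\tau$ contributes $\frac1K\Gamma_{\tau-1}(\sigma(u_{\tau k})-u_{\tau k})=0$ to $H-\bar R$, and later stages contribute nothing. Near the point, $H-\bar R$ is thus given by a formula involving only revealed vectors. Likewise, $R_k$ is given by a formula involving only these and $\phi_{\tau k}$.

Run the algorithm against an oracle that always answers with these formulas. In this run, the unrevealed vectors remain independent and uniform given the history. By Chebyshev's inequality, each chosen point is atypical with probability at most $TK(2A^2+8)/d_0$. Take $d_0\ge10(Q+1)TK(2A^2+8)$. With probability at least $9/10$, all queries and the output are then typical, and the run coincides with the true one. On this event, if fewer than $KT/20$ queries were paid, the output has $P_T<1$. This proves (b).
\end{proof}

\begin{lemma}\label{red}
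Let $\alpha\in(0,1]$, $Z=KT/(500\alpha)$ and $Q=\lceil20Z\rceil$. Suppose instances of \eqref{obj} are built from the functions of Lemma~\ref{chain} so that:
\begin{enumerate}
\item[(i)] each round can be simulated with at most two queries, and given the past, the round's draw requires paid queries with probability at most $\alpha$;
\item[(ii)] $\|\nabla F(\w)\|\ge12\epsilon\sqrt K\,\|(\nabla H)(b\w)\|$ for all $\w$ and a fixed $b>0$.
\end{enumerate}
If an algorithm has $\E\|\nabla F(\hat\w)\|\le\epsilon$ on all these instances, then its expected number of rounds exceeds $Z$ on one of them.
\end{lemma}
\begin{proof}
Suppose not, and average over the random instance. The expected number of paid queries is at most $2\alpha Z=KT/250$. By Markov's inequality, with probability at least $0.8$ there are at most $10Z$ rounds and fewer than $KT/20$ paid queries. Apply Lemma~\ref{chain}(b) to the algorithm cut off after $\lfloor10Z\rfloor$ rounds, with output $b\hat\w$. By (ii), $\|\nabla F(\hat\w)\|\ge2\epsilon$ with probability at least $0.7$. This is a contradiction.
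\end{proof}

\section{PROOF OF THEOREM \ref{t3}}

We first realize prescribed precisions $p_i:\R^d\to[5/8,7/8]$. Use constant scores, with the negatives lowest. Let $r_i$ be the number of positives scored at least as high as $\x_i$. Define
\[
\ell_{ij}=\I(s(\x_j)\ge s(\x_i))\quad(j\le m),\qquad\ell_{ij}(\w)=\frac{r_i}{n-m}\Big(\frac1{p_i(\w)}-1\Big)\quad(j>m).
\]
Then $F=-\frac1m\sum_ip_i$, all losses lie in $[0,1]$, and Assumption~\ref{a2} holds with $C=1$. For $j>m$ we have $r_i/(7n)\le\ell_{ij}\le2r_i/n$. If $\|\nabla^2p_i\|\le\lambda^2$ everywhere, then $\|\nabla p_i\|\le\lambda$, because $0\le p_i-5/8\le1/4$. This gives $\|\nabla\ell_{ij}\|\lesssim\lambda\ell_{ij}$ and $\|\nabla^2\ell_{ij}\|\lesssim\lambda^2\ell_{ij}$. So there is an absolute constant $c_3>0$ such that
\begin{equation}\label{adm}
\|\nabla^2p_i\|\le c_3(n/r_i)^{2\nu}\quad\text{for all }i
\end{equation}
implies Assumption~\ref{a3} with $M=\Lambda=1$. The losses are then also $1$-Lipschitz and $1$-smooth. Below, $c_4\in(0,1)$ is a sufficiently small absolute constant, and $X_0$ is large in terms of $c_4$.

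\paragraph{The bound $X^3$.} Let $T=\lfloor c_4X/24\rfloor$ and $K=T^2\le m$. The functions $V_k=H-\bar R+R_k$ average to $H$, and their values and Hessians are bounded by $3c_2$. Give all positives the same score, so that $r_i=m$. Form $K$ groups of $\lfloor m/K\rfloor$ positives, which together contain at least half of them. With $b=\rho^\nu$, put
\[
p_i(\w)=\tfrac34-c_4V_k(b\w)\quad\text{for $i$ in group }k,
\]
and $p_i=3/4$ for the remaining positives. For small $c_4$, the range condition and \eqref{adm} hold. Also
\[
\|\nabla F(\w)\|\ge\tfrac12c_4b\,\|(\nabla H)(b\w)\|,\qquad\tfrac12c_4b=\tfrac12c_4X\epsilon\ge12\epsilon\sqrt K .
\]
Lemma~\ref{red} with $\alpha=1$ gives at least $T^3/500\gtrsim X^3$ anchors.

\paragraph{The bound $X^{2/(1-\nu)}$.} Here the useful information is held by a few top-ranked positives. Put
\[
c_5=(12/c_4)^2,\qquad m_0=\lceil c_5mX^{-1/(1-\nu)}\rceil,\qquad\alpha=m_0/m .
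\]
Since $m\ge X^2\ge X^{1/(1-\nu)}$, we have $c_5\le\alpha X^{1/(1-\nu)}\le c_5+1$. In particular $\alpha\le1/2$ for large $X_0$.

Let $K=1$, $T=\lfloor1/\alpha\rfloor$ and $b=(\rho/\alpha)^\nu$. Give the first $m_0$ positives score $2$ and the others score $1$, so that $r_i=m_0$ and $r_i=m$ respectively. Put
\[
p_i(\w)=\begin{cases}\frac34-c_4R_1(b\w),&i\le m_0,\\[2pt]\frac34-c_4\frac\alpha{1-\alpha}(H-R_1)(b\w),&i>m_0.\end{cases}
\]
The range condition holds because $\alpha T\le1$. Condition \eqref{adm} holds for $i\le m_0$ because $b^2=(n/m_0)^{2\nu}$. It holds for $i>m_0$ because $\alpha b^2=\alpha^{1-2\nu}\rho^{2\nu}\le\rho^{2\nu}$.

Averaging over $i$ gives $F(\w)=-\frac34+c_4\alpha H(b\w)$, and
\[
c_4\alpha b=c_4\alpha^{1-\nu}X\epsilon\ge c_4\sqrt{c_5}\,\epsilon=12\epsilon .
\]
Only anchors $i\le m_0$ require paid queries, and such an anchor is drawn with probability $\alpha$. Lemma~\ref{red} gives at least $T/(500\alpha)\gtrsim\alpha^{-2}\gtrsim X^{2/(1-\nu)}$ anchors. \qed

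\section{PROOF OF THEOREM \ref{t4}}

Let $T=\lfloor c_4/(192\epsilon)\rfloor$, $K=T^2\le m$ and $J=\lfloor m/K\rfloor$, so that $m/2\le JK\le m\le n-m$. Let $V_k=H-\bar R+R_k$ as before, and write $\mathrm{logit}(x)=\log\frac x{1-x}$.

Give every positive the score $0$. For each $k$, give $J$ negatives the score $\mathrm{logit}(\frac14+c_4V_k(\w))$. Give the remaining negatives the score $\mathrm{logit}(1/\rho)$. The values and Hessians of $V_k$ are bounded by absolute constants, hence so are their gradients. For small $c_4$, therefore, $\frac14+c_4V_k\in[\frac18,\frac38]$, and all scores are $1$-Lipschitz and $1$-smooth.

All anchors have the same precision, and
\[
F(\w)=-\frac{m/2}{m/2+JK\big(\frac14+c_4H(\w)\big)+(n-m-JK)/\rho}.
\]
The denominator is at most $2m$, so $\|\nabla F\|\ge\frac{c_4}{16}\|\nabla H\|\ge12\epsilon\sqrt K\,\|\nabla H\|$. A draw requires paid queries only if it is one of the $JK$ negatives with a nonconstant score. This has probability at most $m/(n-m)\le2/\rho$. Lemma~\ref{red} with $\alpha=2/\rho$ and $b=1$ gives at least $\rho T^3/1000\gtrsim\rho/\epsilon^3$ examples.

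For the upper bound, apply Theorem~\ref{t1} with $\nu=0$, $\Lambda=\sqrt6$ and $\kappa=\lceil4\rho\rceil$, and return a uniformly random iterate. RAMP evaluates the score of each anchor and each partner at no more than two points, so it is an algorithm of the required kind. \qed

\end{document}
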